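# Crossover Frequency Limits of Latched PWM Buck Converters with High-Order Compensators

Claude

*Autonomous unpublished manuscript*

## Abstract

Known limits on the crossover frequency $\omega_c$ of a buck converter, such as $\omega_s/\pi$, were derived for particular low-order compensators. This paper studies how far a higher order can raise them. The converter operates in continuous conduction with a latched trailing-edge modulator, and stability means local stability of the periodic orbit. The loop gain is strictly proper. Its poles are integrators, or are stable and ring below half the switching frequency.

Fix the nonzero poles $-p_if_s$, let $\sigma=\sum p_i$, and fix a duty cycle $D>1/2$. A positivity condition is assumed, which holds if these poles are slow or $D$ is near one. Let integrators bring the loop to order $N$, and let the loop tolerate a relative gain change $\Delta$. As $N\to\infty$ and $\Delta\to0$, the supremum of $\omega_c$ over all zeros and gains is

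$$(1+o(1))\,(1+e^{\sigma})\,\Gamma(D)\left[2N\tanh\frac{\ln(1/\Delta)}{N}\right]^{1-D}f_s .$$

The benefit of high order disappears over a wide operating range. If all poles are integrators and the converter is stable at the duty cycles $1-D$, $1/2$ and $D$, then $\omega_c\le\omega_s/(\pi(2D-1))$ for every order. A single integrator approaches this limit.

**KEY WORDS:** DC-DC power conversion, crossover frequency, subharmonic oscillation, sampled-data analysis, gain margin, performance limitation

## 1 Introduction

A high crossover frequency makes a converter respond quickly, but it may cause subharmonic oscillation. In [1], an exact boundary condition for this oscillation is applied to type II and type III compensators. For operation at all duty cycles, the limit $\omega_s/\pi$ is obtained when the compensator pole is slow. With a pole at $\omega_s/2$, the estimated crossover frequency is limited to $0.347\omega_s$. It is also observed in [1] that a much larger value is allowed at a single favorable duty cycle.

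In [2], duty-cycle-dependent limits are derived for proportional, PI and type II control. In [3], the boundary condition is evaluated for nine typical loop gains of order at most three. In [4], the value $\omega_s/\pi$ is obtained for current mode control and is noted to be possibly conservative. Exact small-signal models of any order are also available [5, 6]. These results test a given loop or a given low-order family. To the author's knowledge, the best crossover frequency over *all* zeros and gains of a high-order loop has not been reported.

Three answers are given here for the latched buck converter of Section 2, whose poles are integrators or are stable.

- **All duty cycles (Theorem 1).** If the poles ring below $\omega_s/4$, there is an explicit limit that does not grow with the number of integrators. For real poles it is $e^\sigma\omega_s/\pi$, which is best possible within a factor of two.
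- **One duty cycle (Theorem 2, the main result).** Fix $D>1/2$ and nonzero poles that ring below $\omega_s/2$ and satisfy the positivity condition (13). Adding integrators then raises $\omega_c$ without bound, and the optimal rate, including its constant, is the one in the Abstract. Both the order and $\ln(1/\Delta)$ must grow at least like $\omega_c^{1/(1-D)}$.
- **A range of duty cycles (Theorem 3).** Among loops whose poles are all integrators and which are stable on $[1-D,D]$, no order improves on a single integrator. For each fixed order, this remains approximately true for sufficiently slow poles.

Several classical ideas are used. Positivity of the coefficients after a bilinear transformation describes the convex hull of the stable polynomials [7]. Stabilization under one affine constraint on the coefficients is studied in [8]. Viewing a gain margin as a slit omitted by an analytic function is due to Tannenbaum [9]. Here that argument is refined to include the order. It is then combined with integral formulas for the ripple slope and the continuous-time frequency response.

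Section 2 recalls the model, and Section 3 derives the integral formulas. The three limits are proved in Sections 4, 5 and 6. Section 7 summarizes the contributions.

## 2 Brief Review of Buck Converter Operation and Small-Signal Analysis

Time is measured in switching periods, so $f_s=1$ and $\omega_s=2\pi$. The comparator signals are divided by the ramp amplitude $V_h$, so the ramp is $h(t)=t \bmod 1$. Under voltage or current mode control, the buck converter in continuous conduction can be written as

$$\dot x=Ax+B(v-D),\qquad y=y_r-Cx,\qquad T(s)=C(sI-A)^{-1}B, \tag{1}$$

where $T(s)$ is the loop gain of [1]. The switch variable $v$ is set to 1 by the clock. It is reset to 0 at the first instant with $y\le h$, and stays there until the next clock. Constant inputs only shift the periodic solution, and they have been normalized in (1).

The pair $(A,B)$ is real and controllable, of order $N$. Choosing $C$ is the same as choosing the zeros and the gain of $T(s)$. The eigenvalues $-p_i$ of $A$ are assumed throughout to satisfy

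$$p_i=0,\qquad\text{or}\qquad \mathbf{Re}\,p_i>0\ \text{ and }\ |\mathbf{Im}\,p_i|<\pi. \tag{2}$$

Let $m$ be the number of nonzero poles, and let $\sigma=\sum p_i$.

For $0<D<1$, let $x^0(t)$ be the zero-mean periodic response to the pulse train of duty cycle $D$. Choose $y_r$ so that $y^0(D)=h(D)$, and let $\kappa=1-\dot y^0(D^-)$. From [1, Eq. 8], the linearized sampled-data dynamics has the matrix

$$\Phi=e^{A(1-D)}\left(I-\frac{BC}{\kappa}\right)e^{AD}. \tag{3}$$

The loop is called *stable at $D$* if $y^0>h$ on $[0,D)$, $\kappa>0$, and all eigenvalues of $\Phi$ lie in the open unit disc. This excludes the saddle-node and Neimark-Sacker instabilities as well as the subharmonic one.

The loop has *gain tolerance $\Delta$ at $D$* if $T(s)/(1+c)$ is stable at $D$ for all $0\le c\le\Delta$. Equivalently, the ramp amplitude may be multiplied by any factor in $[1,1+\Delta]$.

The crossover frequency is $\omega_c=\sup\{\omega>0:|T(j\omega)|\ge1\}$, taken as zero if the set is empty.

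## 3 Ripple Slope and Loop Gain in the Bilinear Domain

Let $G(z)=C(zI-e^A)^{-1}e^AB$. The substitution $z=(w+1)/(w-1)$ maps $\mathbf{Re}\,w<0$ into the unit disc, and maps $-1<w<1$ onto the negative real axis. Define

$$F(w)=\kappa+G\!\left(\frac{w+1}{w-1}\right)=\frac{f(w)}{q(w)},\qquad q(w)=\prod_{i=1}^N\frac{1+\tau_iw}{1+\tau_i},\qquad \tau_i=\tanh\frac{p_i}2 . \tag{4}$$

Here $f(w)=\sum_{k=0}^Nc_kw^k$. A polynomial is called Hurwitz if all its zeros have negative real parts. By (2), $q$ is Hurwitz of degree $m$ and is positive on $[-1,1]$. Also, $q(1)=1$ and $q(-1)=e^{-\sigma}$.

### 3.1 The Ripple Slope as an Average

For $0<t<1$, define a beta probability density on $(-1,1)$ and the associated average:

$$W_t(w)=\frac{\sin\pi t}{\pi}(1+w)^{t-1}(1-w)^{-t},\qquad \langle F\rangle_t=\int_{-1}^1F(w)W_t(w)\,dw .$$

For $t'>t$, the ratio $W_{t'}/W_t$ increases with $w$. Hence the average of a nondecreasing function is nondecreasing in $t$.

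**Lemma 1.**

*(a) One has $\langle F\rangle_D=1$. Every real polynomial $f$ of degree at most $N$ with $\langle f/q\rangle_D=1$ is produced by some $C$.*

*(b) One has $\kappa>0$ and all eigenvalues of $\Phi$ in the open unit disc if and only if $f$ is Hurwitz of degree $N$ with positive coefficients.*

*(c) For $0<t<D$, one has $\dot h(t)-\dot y^0(t)=1+\langle F\rangle_{t+1-D}-\langle F\rangle_t$.*

*Proof.* First let $A$ be invertible and diagonalizable, and put $\rho(t)=Ce^{At}(I-e^A)^{-1}B$. The periodic function $\dot x^0$ solves the homogeneous equation, with a jump $B$ at $0$ and a jump $-B$ at $D$. Therefore $C\dot x^0(t)=\rho(t)-\rho(t+1-D)$ on $(0,D)$.

For one partial fraction $1/(s+p)$, put $r=e^{-p}$, so that $G(z)=r/(z-r)$. Regard $G$ as a function of $w$. With $z=-X$, Euler's integral, valid for $|\arg r|<\pi$, gives

$$\langle G\rangle_t=-\frac{\sin \pi t}{\pi}\int_0^\infty\frac{rX^{t-1}\,dX}{(1+X)(r+X)}=\frac{r-r^t}{1-r}=\rho(1)-\rho(t).$$

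By linearity,

$$C\dot x^0(t)=\langle G\rangle_{t+1-D}-\langle G\rangle_t,\qquad \kappa=1-\langle G\rangle_D .$$

Both sides of these identities are continuous in $A$ while the eigenvalues stay in $|\mathbf{Im}\,s|<\pi$. For $x^0$, and hence $\dot x^0$, this follows from the uniformly convergent Fourier series of $x^0$. The identities therefore hold for every $A$ satisfying (2). This proves (c) and $\langle F\rangle_D=1$.

By (2), $A$ is the principal logarithm of $e^A$, and so is a polynomial in $e^A$. Thus $(e^A,e^AB)$ is controllable, and $C$ can be chosen so that $G=f/q-f(1)$. Then $F$ and $f/q$ differ by a constant and have the same average. This completes (a).

Finally, $f(1)=\kappa$. For $\kappa\ne0$, (3) gives $\kappa\det(zI-\Phi)=(\kappa+G(z))\det(zI-e^A)$. In terms of the eigenvalues $\lambda_i$ of $\Phi$, this reads

$$f(w)=\kappa\prod_{i=1}^N\frac{(1+\lambda_i)+(1-\lambda_i)w}{2},$$

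which proves (b). □

With $\mu_k=\mu_k(D):=\langle w^k/q\rangle_D$, part (a) becomes

$$\sum_{k=0}^Nc_k\mu_k=1. \tag{5}$$

*Remarks:*

(a) Since $F=1+G-\langle G\rangle_D$, a change of duty cycle only adds a constant to $F$. Dividing the loop gain by $1+c$ replaces $F$ by $(F+c)/(1+c)$.

(b) The subharmonic oscillation boundary of [1] is $F(0)=0$. For $T(s)=2c_1/s+4c_2/s^2$, one has $F=c_0+c_1w+c_2w^2$, and the boundary is $c_1(2D-1)+c_2(1-2D+2D^2)=1$. The two polynomials in $D$ that recur in [1] are thus the first two moments of $W_D$.

### 3.2 Recovery of the Frequency Response

Let $\zeta=\zeta(w)=\ln\frac{1+w}{1-w}$, and define the kernel

$$\Psi(\zeta)=\frac1{2\pi}\int_{\omega-\pi}^{\omega+\pi}\frac{d\theta}{j\theta-\zeta}=-\psi(\zeta)-j\varphi(\zeta),\qquad \varphi(\zeta)=\frac1{4\pi}\ln\frac{(\omega+\pi)^2+\zeta^2}{(\omega-\pi)^2+\zeta^2}.$$

The function $\varphi$ is even, positive and decreasing in $|\zeta|$. The function $\psi$ is odd. For $\zeta>0$, $2\pi\psi(\zeta)$ is the angle subtended at $\zeta$ by the segment $j[\omega-\pi,\omega+\pi]$. This angle decreases with $\zeta$ if $\omega<\pi$. Its maximum is $\arcsin(\pi/\omega)$ if $\omega>\pi$.

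**Lemma 2.** *Let $I(\omega)=\int_{-1}^1\Psi(\zeta(w))F'(w)\,dw$. Then*

$$T(j\omega)=\begin{cases}I(\omega),&\omega>\pi,\\[2pt] I(\omega)+F\!\left(-j\cot\frac\omega2\right)-F(0),&0<\omega<\pi.\end{cases} \tag{6}$$

*Proof.* The function $1/(e^u-1)-1/u$ is analytic for $|\mathbf{Im}\,u|<2\pi$. Applying it to the matrix $uI-A$ shows that $G(e^u)-T(u)$ is analytic in the strip $|\mathbf{Im}\,u|\le\pi$.

Integrate $G(e^u)/(j\omega-u)$ around this strip. The far ends contribute nothing, because $G(e^u)$ is bounded there. The residues sum to $T(j\omega)$ if $\omega>\pi$, and to $T(j\omega)-G(e^{j\omega})$ if $\omega<\pi$. After division by $2\pi j$, the two sides of the strip contribute

$$-\int_{-\infty}^\infty\frac{G(-e^\zeta)\,d\zeta}{(j\omega-\zeta)^2+\pi^2}=-\int_{-\infty}^\infty G(-e^\zeta)\Psi'(\zeta)\,d\zeta .$$

For $\omega>\pi$, integration by parts gives $I(\omega)$. For $\omega<\pi$, $\Psi$ jumps by $-1$ at $\zeta=0$, and the result is $I(\omega)-G(-1)$. □

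Estimates on $T(j\omega)$ extend to $\omega=\pi$ by continuity. Since $|\Psi|\le1/(\omega-\pi)$ for $\omega>\pi$, a first consequence of (6) is

$$\omega_c\le\pi+\int_{-1}^1|F'(w)|\,dw. \tag{7}$$

Let $T_k(j\omega)$ denote the right side of (6) for $F=w^k$. Then $T_0=0$, and Remark (b) gives $T_1=2/(j\omega)$ and $T_2=-4/\omega^2$.

**Lemma 3.** *Let $\omega\ge2$. For odd $k$, $T_k(j\omega)$ is imaginary and $|T_k|\le2/\omega$. For even $k$, it is real and $|T_k|\le(1+2/\omega)/\omega\le 2/\omega$.*

*Proof.* The parities of $\varphi$ and $\psi$ show that $T_k$ is imaginary or real as stated.

The probability measure $d(w^k)$ on $[0,1]$ moves toward 1 as $k$ increases. Hence, for all $k\ge1$ and $\omega>0$,

$$\int_{-1}^1\varphi\,k|w|^{k-1}dw\le\int_{-1}^1\varphi\,dw\le\frac2\omega . \tag{8}$$

Indeed, by (6) for $k=1$, the middle integral equals $2/\omega$ for $\omega>\pi$, and equals $2/\omega-\cot(\omega/2)$ for $\omega<\pi$. For $2\le\omega<\pi$ one also has $0<\cot(\omega/2)<1$. Comparing the terms of (6) gives $|T_k|\le|T_1|$ for odd $k$.

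For even $k\ge2$ and $2\le\omega<\pi$, the same comparison with $\psi$ gives $|T_k|\le|T_2|=4/\omega^2$, which is enough. For $\omega>\pi$,

$$|T_k|\le2\max\psi=\frac1\pi\arcsin\frac\pi\omega\le\frac1\omega\left(1+\Big(\frac\pi2-1\Big)\frac\pi\omega\right).$$

The last step uses $\arcsin b\le b+(\pi/2-1)b^2$ on $[0,1]$, which follows from the power series. Since $(\pi/2-1)\pi<2$, the bound follows. □

## 4 Crossover Frequency Limit for All Duty Cycles

Lemma 3 is uniform in $k$. Together with (5), it gives a limit that does not involve the zeros of the loop gain.

**Theorem 1.** *In addition to (2), let $|\mathbf{Im}\,p_i|<\pi/2$ for all $i$, and put $Q=\prod_i|1+\tau_i|/(1-|\tau_i|)$. If the loop is stable at $D$ and $\mu_*:=\min_{0\le k\le N}\mu_k(D)>0$, then $\omega_c\le2Q/\mu_*$. If the loop is stable at all duty cycles, then*

$$\omega_c\le Q\,\frac{\omega_s}{\pi}. \tag{9}$$

*For real poles, $Q=e^\sigma$.*

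*Proof.* The assumption gives $|\tau_i|<1$. Hence $1/q$ is analytic on the closed unit disc, and its Taylor coefficients have absolute sum at most $Q$. In particular, $\mu_*\le\mu_0\le Q$.

By Lemma 1(b) and (5), $\sum c_k\le1/\mu_*$. The Taylor coefficients of $F$ therefore have absolute sum at most $Q/\mu_*$. Applying (6) and Lemma 3 term by term gives $|T(j\omega)|\le2Q/(\mu_*\omega)$ for $\omega\ge2$. This proves the first claim.

As $D\to1$, the density $W_D$ concentrates at $w=1$, so $\mu_*\to1$. This proves (9). For real $p_i$, one has $(1+\tau_i)/(1-\tau_i)=e^{p_i}$. □

**Example 1.** (*The factor $e^\sigma$ is needed.*) Let $T(s)=g/(s+\sigma)$ with $0<g<1+e^\sigma$. During the on time, $y^0$ decreases, so $\kappa\ge1$. The only eigenvalue of $\Phi$ is $e^{-\sigma}(1-g/\kappa)\in(-1,1)$. The loop is stable at every duty cycle, and $\omega_c$ can approach

$$\sqrt{(1+e^\sigma)^2-\sigma^2}>e^\sigma. \tag{10}$$

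The limit (9) is $2e^\sigma$. It is thus sharp for $\sigma=0$, and sharp within a factor of two for every $\sigma$. □

## 5 Crossover Frequency Limit at One Duty Cycle

In this section, $D\in(1/2,1)$ and the nonzero poles $p_1,\dots,p_m$ are fixed. The other $N-m$ poles are integrators. Implied constants may depend on the fixed data.

### 5.1 The Tradeoff between Bandwidth, Order and Gain Tolerance

Two properties of the functions $w^k/q$ are needed. Near $w=1$, one has $W_D/q\sim2^{D-1}(1-w)^{-D}/(\Gamma(D)\Gamma(1-D))$. The endpoint $w=-1$ contributes only $O(k^{-D})$ to $\mu_k$. Since $D>1/2$, the beta integral gives

$$\mu_k\sim\frac{(2k)^{D-1}}{\Gamma(D)}\qquad(k\to\infty). \tag{11}$$

Next, fix an integer $k_1>\max_{[-1,1]}|q'/q|$. For $k\ge k_1$, the derivative

$$\left(\frac{w^k}{q}\right)'=\frac{w^{k-1}}{q}\left(k-\frac{wq'}{q}\right) \tag{12}$$

has the sign of $w^{k-1}$. The total variation of $w^k/q$ on $[-1,1]$ is then exactly $1+e^\sigma$.

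The following positivity condition is assumed. Simple tests for it are given after the theorem.

$$\mu_k(D)>0\quad\text{for all }k\ge0. \tag{13}$$

**Theorem 2.** *Assume (2), $1/2<D<1$ and (13). Let $\Omega(N,\Delta)$ be the supremum of $\omega_c$ over all loops with the given nonzero poles, $N-m$ integrators, and gain tolerance $\Delta$ at $D$. As $N\to\infty$ and $\Delta\to0$, at any relative rate,*

$$\Omega(N,\Delta)=(1+o(1))\,(1+e^\sigma)\,\Gamma(D)\,(2K)^{1-D},\qquad K:=N\tanh\frac{\ln(1/\Delta)}{N}. \tag{14}$$

*The case $\Delta=0$ is included, with $K=N$. The same formula holds if $\omega_c$ is replaced by the lowest frequency at which $|T(j\omega)|=1$.*

The upper bound is proved in Section 5.2, and matching loops are constructed in Section 5.3.

*Remarks:*

(a) Since $K\le\min(N,\ln(1/\Delta))$, order and precision cannot replace each other. At $D=3/4$, multiplying both $N$ and $\ln(1/\Delta)$ by 16 only doubles the leading term.

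(b) Condition (13) holds if $\sum|\tau_i|<2D-1$. For even $k$ it is automatic. For odd $k$,

$$\mu_k=\int_0^1w^kW_D(w)\left[\frac1{q(w)}-\Big(\frac{1-w}{1+w}\Big)^{2D-1}\frac1{q(-w)}\right]dw .$$

The bracket is positive because, by convexity of $\operatorname{artanh}$,

$$\frac{q(w)}{q(-w)}\le\prod_i\frac{1+|\tau_i|w}{1-|\tau_i|w}\le\Big(\frac{1+w}{1-w}\Big)^{\sum|\tau_i|}.$$

(c) For any fixed poles satisfying (2), condition (13) holds for all $D$ close to one. Uniformly for $D\ge3/4$, the bracket above is bounded and exceeds $1/2$ on some interval $[w_0,1]$ with $w_0>0$. The mass of $W_D$ on this interval tends to one. Thus $\mu_k\ge w_0^k(1/2-o(1))$, uniformly in odd $k$.

**Example 2.** (*A practical power stage.*) The power stage of [1, Example 4] has $f_s=300$ kHz, inductance 900 nH, capacitance 990 μF, load 0.4 Ω and ESR 5 mΩ. Its two poles give $\sigma\approx0.027$ and $|\tau_1|+|\tau_2|<0.112$. Theorem 2 therefore applies for every $D\ge0.56$.

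The power stage transfer function $G_v(s)$ has relative degree one and a stable zero. With source voltage $v_s$, each loop in the theorem is realized by the proper voltage mode compensator $V_hT(s)/(v_sG_v(s))$, which cancels the ESR zero. □

### 5.2 Upper Bound

Put $\ell=\ln(1/\Delta)$. For a stable loop, let $M=f(1)=F(1)$, and let $J$ be a random integer with $\Pr(J=k)=c_k/M$. From (4) and (5),

$$M\,\mathbb E\mu_J=1,\qquad \mathbb EJ=\frac{F'(1)}{M}+q'(1). \tag{15}$$

By (11), a large $M$ needs a large $\mathbb EJ$. The next lemma shows how the gain tolerance limits this mean.

**Lemma 4.** *Let the loop have gain tolerance $\Delta>0$, and let $N'=N+m+1$. Then*

$$F'(1)\le\sqrt{M(M+\Delta)}\;N'\tanh\frac{\operatorname{arcosh}(1+2M/\Delta)}{N'}. \tag{16}$$

*Proof.* By Lemma 1, $f+cq$ is Hurwitz for $0\le c\le\Delta$. Hence $1+2F/\Delta$ is analytic in the right half-plane and omits $[-1,1]$ there. The function $\cosh$ is a covering map from the right half-plane onto the complement of $[-1,1]$. There is therefore an analytic function $H$ on $\mathbf{Re}\,w>0$ with

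$$\cosh H=1+\frac{2F}{\Delta},\qquad \mathbf{Re}\,H>0,\qquad H(1)\text{ real}.$$

Compare continuous arguments, both zero at $w=1$, in

$$\frac{e^H(1+e^{-2H})}{2}=\frac{2}{\Delta}\,\frac{f+\Delta q/2}{q}.$$

Each of the $N+m$ linear factors on the right has argument in $(-\pi/2,\pi/2)$. So does $1+e^{-2H}$. It follows that $|\mathbf{Im}\,H|<N'\pi/2$.

Consequently, $S=\sinh(H/N')$ maps the right half-plane into itself. The Schwarz-Pick inequality $|S'(w)|\le\mathbf{Re}\,S(w)/\mathbf{Re}\,w$, taken at $w=1$, gives $H'(1)\le N'\tanh(H(1)/N')$. Since $H'(1)=F'(1)/\sqrt{M(M+\Delta)}$, this is (16). □

Fix $0<\delta<1$. By (11) and (13), there is $k_0>0$ such that $\mu_k\ge(1-\delta)(2k+2k_0)^{D-1}/\Gamma(D)$ for all $k\ge0$. This lower bound is convex in $k$. Jensen's inequality and (15) give

$$M\le\frac{\Gamma(D)}{1-\delta}\,(2\,\mathbb EJ+2k_0)^{1-D}. \tag{17}$$

For an upper bound on $M$, one may assume $M\ge1$. If $0<\Delta<1$, then (15) and (16) give

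$$\mathbb EJ\le\sqrt{1+\Delta}\;N'\tanh\frac{\ell+\ln6M}{N'}+q'(1). \tag{18}$$

Using $\tanh b\le b$ in (18), and then (17), one has $M=O((\ell+\ln6M)^{1-D})$. Hence $M=O(\ell)$ and $\ln 6M=o(\ell)$.

The function $N\tanh(\ell/N)$ increases in each variable and is homogeneous of degree one. Also, $K\ge\min(N,\ell)\tanh1\to\infty$. Thus (18) gives $\mathbb EJ\le(1+o(1))K$. For $\Delta=0$, this follows directly from $J\le N$. Since $\delta$ is arbitrary, (17) yields

$$M\le(1+o(1))\,\Gamma(D)(2K)^{1-D}.$$

For $k<k_1$, (5) and (13) give $c_k\le1/\mu_k$. By (7) and (12),

$$\omega_c\le(1+e^\sigma)M+O(1).$$

This proves the upper bound in (14), and hence also the upper bound for the lowest crossover frequency.

### 5.3 Loops That Attain the Bound

It is enough to treat $\Delta>0$, because $\Omega(N,0)\ge\Omega(N,e^{-N^2})$.

Fix $\alpha>0$, and put $a=1/\sinh\alpha$ and $\xi_*=\coth\alpha$. Assume that $\mathbf{Re}\,q(j\xi_*)\neq0$, which excludes only finitely many $\alpha$. Constants below may depend on $\alpha$. Let $n$ be the largest even integer such that

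$$n\le\min\left(N-m-1,\ \frac{\ell-\sqrt\ell}{\alpha}\right),\qquad(-1)^{n/2}\,\mathbf{Re}\,q(j\xi_*)>0. \tag{19}$$

Then $n\to\infty$. Let

$$U(w)=\cosh\big(n\operatorname{arsinh}(w/a)\big).$$

This is a rotated Chebyshev polynomial. It is even, has degree $n$, and has all its zeros in $j(-a,a)$. With $\varepsilon=n^{-2}$, define

$$f(w)=\frac MZ\,(w+\varepsilon)\,U(w+\varepsilon)\,(1+\varepsilon w)^m\left(1+\frac{\varepsilon w}{N}\right)^{N-n-m-1}. \tag{20}$$

The constant $Z$ is chosen so that $f(1)=M$, and it lies between positive multiples of $e^{n\alpha}$. The constant $M>0$ is chosen to satisfy (5). The polynomial $f$ is Hurwitz of degree $N$, and by Lemma 1(a) it is produced by a loop (1).

**Step 1: Size of $M$.** Uniformly on $[1-\varepsilon,1+\varepsilon]$,

$$\frac{U'(w)}{U(w)}=\frac{n\tanh(n\operatorname{arsinh}(w/a))}{\sqrt{a^2+w^2}}=(1+o(1))\,n\tanh\alpha .$$

Hence $\mathbb EJ\sim n\tanh\alpha$ and $f(-1)/M=-1+O(1/n)$. The second estimate shows that $J$ is even with probability $O(1/n)$.

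A real Hurwitz polynomial with positive leading coefficient splits into linear and quadratic factors with positive coefficients. So $J$ is distributed as a sum of independent variables with values in $\{0,1,2\}$, and $\operatorname{Var}J\le2\,\mathbb EJ$. By Chebyshev's inequality, any fixed relative deviation of $J$ from its mean has probability $O(1/n)$.

The $\mu_k$ are bounded, and $1/n=o(n^{D-1})$. Thus (11) and (15) give

$$M\sim\Gamma(D)(2n\tanh\alpha)^{1-D}. \tag{21}$$

**Step 2: No early switching.** Write $F=F_1+F_2$, where $F_1$ contains the terms $c_kw^k/q$ with odd $k\in[\mathbb EJ/2,\,2\,\mathbb EJ]$. By (12), $F_1$ is increasing on $[-1,1]$ for large $n$. By Step 1, the coefficients in $F_2$ sum to $O(M/n)=o(1)$.

Lemma 1(c) now gives $\dot h-\dot y^0\ge1-o(1)$ throughout the on time. The same holds after the gain is divided by $1+c$. The first intersection with the ramp is therefore at $t=D$.

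**Step 3: Gain tolerance.** For real $\xi$, one has $|\mathbf{Re}\operatorname{arsinh}((\varepsilon+j\xi)/a)|\ge\operatorname{arsinh}(\varepsilon/a)\ge\varepsilon\alpha$. Hence $|U(\varepsilon+j\xi)|\ge\sinh(n\varepsilon\alpha)\ge\varepsilon\alpha$. Also, $|1+j\varepsilon\xi|\ge\varepsilon|1+j\xi|$ and $|q(j\xi)|=O(|1+j\xi|^m)$. Therefore

$$|F(j\xi)|\ge\text{const}\cdot\varepsilon^{m+1}e^{-n\alpha}\,|U(\varepsilon+j\xi)|\ge\text{const}\cdot\ell^{-2m-4}e^{\sqrt\ell}\,\Delta, \tag{22}$$

where (19) was used. The right side eventually exceeds $\Delta$.

For $0\le c\le\Delta$, the polynomial $f+cq$ then has no imaginary zero, and its leading coefficient does not depend on $c$. By continuity it stays Hurwitz. Together with Step 2, this proves gain tolerance $\Delta$.

**Step 4: Magnitude of the loop gain.** On $[-1,1]$, one has $|(w^k/q)'|=O(k|w|^{k-1}+1)$ uniformly in $k$. Three frequency ranges are considered.

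**Case I:** $\omega\ge\ln^2n$.

Here $|j\omega\Psi-1|\le(\pi+|\zeta|)/(\omega-\pi)$. Moreover, $\int_{-1}^1|\zeta|\,k|w|^{k-1}dw=O(\ln(k+2))$, and $\mathbb E\ln(J+2)=O(\ln n)$. By (6), uniformly in this range,

$$j\omega T(j\omega)=F(1)-F(-1)+O\!\left(\frac{M\ln n}{\omega}\right)=(1+e^\sigma+o(1))M. \tag{23}$$

**Case II:** $\pi\le\omega\le\ln^2n$.

Fix any $\omega_0>0$, and consider the larger range $\omega_0\le\omega\le\ln^2n$. By (8), the contribution of $F_2$ to $\int\varphi F'dw$ is $O(M/(n\omega))=o(1)$.

The increasing function $F_1$ rises by at least a positive multiple of $M$ on $[0,1-1/n]$. On this interval, $0\le\zeta\le\ln2n$ and $\varphi\ge\omega/((\omega+\pi)^2+\zeta^2)$. Thus, uniformly in this range,

$$-\mathbf{Im}\,I(\omega)=\int_{-1}^1\varphi F'\,dw\ge\text{const}\cdot\frac{M}{\ln^4n}-o(1)\longrightarrow\infty. \tag{24}$$

In particular, $|T(j\omega)|>1$ in Case II.

**Case III:** $0<\omega<\pi$.

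Put $\xi=\cot(\omega/2)$. It must be shown that the extra term $F(-j\xi)-F(0)$ in (6) does not cancel $I(\omega)$. For $\xi\ge a$,

$$U(j\xi)=(-1)^{n/2}\cosh\big(n\operatorname{arcosh}(\xi/a)\big),\qquad \operatorname{arcosh}(\xi_*/a)=\alpha .$$

Fix $\delta>0$ such that $\xi_*-\delta>a$ and $\mathbf{Re}\,q(j\xi)\ne0$ for $|\xi-\xi_*|\le\delta$.

- If $0\le\xi\le\xi_*-\delta$, then $|\mathbf{Re}\operatorname{arsinh}((\varepsilon-j\xi)/a)|$ stays below $\alpha$ by a fixed amount. Hence $F(-j\xi)$ is exponentially small in $n$. In particular, $F(0)=o(1)$.
- If $|\xi-\xi_*|\le\delta$, the point $-j\xi$ stays away from the zeros of $U$, so $U(\varepsilon-j\xi)=(1+O(n\varepsilon))U(j\xi)$. Then $F(-j\xi)$ is a positive multiple of $-j(-1)^{n/2}(1+o(1))/q(-j\xi)$. By the sign choice in (19), its imaginary part is negative.
- If $\xi\ge\xi_*+\delta$, then $|U(\varepsilon-j\xi)|\ge|U(j\xi)|\ge|U(j(\xi_*+\delta))|$. By the first inequality in (22), $F(-j\xi)$ is exponentially large in $n$.

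In the first two ranges, $\omega$ is bounded away from zero, and (24) gives $-\mathbf{Im}\,T(j\omega)\to\infty$. In the third range, $\omega<\pi/2$, so $\Psi$ is uniformly bounded and $I(\omega)=O(M)$. Thus $|T(j\omega)|>1$ throughout Case III.

The three cases show that *every* crossover frequency of the loop is $(1+e^\sigma+o(1))M$.

**Step 5: Choice of $\alpha$.** Every sequence of pairs $(N,\Delta)$ has a subsequence on which $\ell/N$ tends to some $\lambda\in[0,\infty]$. By (19), along this subsequence,

$$\frac{n\tanh\alpha}{K}\longrightarrow\frac{\min(1,\lambda/\alpha)\tanh\alpha}{\tanh\lambda},$$

where the limit is read as $(\tanh\alpha)/\alpha$ if $\lambda=0$. This limit tends to one as $\alpha\to\lambda$ through the allowed values. With (21), this gives the lower bound in (14) and completes the proof of Theorem 2. □

## 6 Crossover Frequency Limit over a Range of Duty Cycles

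For $T(s)=g/s$ with $g>0$, one has $\kappa=1+g(1-D)$ and $\Phi=1-g/\kappa$. This loop is stable at all duty cycles up to $D$ exactly when $g(2D-1)<2$, the familiar ramp condition of current mode control. By Theorem 2, chains of integrators can exceed this crossover frequency by any factor at the single duty cycle $D$. Requiring stability at two more duty cycles removes the whole advantage.

**Theorem 3.** *Let $1/2<D<1$, and let the loop be stable at the duty cycles $1-D$, $1/2$ and $D$.*

*(a) If all poles are integrators, then for every order $N$,*

$$\omega_c\le\frac{\omega_s}{\pi(2D-1)}. \tag{25}$$

*The bound is approached by $g/s$.*

*(b) For each $N$ and $\delta>0$, there is $\eta=\eta(N,D,\delta)>0$ such that (25) holds with an extra factor $1+\delta$ whenever all $|p_i|\le\eta$.*

*Proof.* For (a), $q=1$. Put $\beta=2D-1$ and $\gamma=1-D$.

**Step 1: Moments.** Integration by parts with $((1-w^2)W_D)'=(\beta-w)W_D$ gives

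$$(k+1)\mu_{k+1}=\beta\mu_k+k\mu_{k-1},\qquad\mu_0=1,\quad\mu_1=\beta,\quad\mu_2=\frac{1+\beta^2}{2}=D^2+\gamma^2 . \tag{26}$$

All $\mu_k$ are positive. Since $|w|\le1$, one has $\mu_{2i}\ge\mu_{2i+1}$ and $\mu_{2i}\ge\mu_{2i+2}$. Induction in (26) then gives $\mu_{2i+1}\ge\beta\mu_{2i}$. Substituting these inequalities in (26), for $i\ge1$,

$$\frac{\mu_{2i-1}}{\mu_{2i+1}}\le1+\frac\gamma i,\qquad\frac{\mu_{2i}}{\mu_{2i+2}}\le1+\frac{1-\beta^2}{2i+1+\beta^2}.$$

For $0\le d\le1$ and $b\ge0$, the product $\prod_{l=1}^i(1+d/(l+b))$ has nonincreasing increments in $i$. It is therefore at most $1+id/(1+b)$. Since $(1-\beta^2)/(3+\beta^2)\le\gamma$,

$$\mu_{2i+1}\ge\frac{\beta}{1+\gamma i},\qquad\mu_{2i+2}\ge\frac{\mu_2}{1+\gamma i}\qquad(i\ge0). \tag{27}$$

Induction in (26) also gives $\mu_k(D)\ge(1+\beta^2)\mu_k(1/2)$ for even $k\ge2$. By symmetry, $\mu_k(1-D)=(-1)^k\mu_k(D)$.

**Step 2: Constant terms.** Let $P_o$ and $P_e$ be the sums of $c_k$ over odd $k$ and over even $k\ge2$. Let $S_o$ and $S_e$ be the corresponding sums of $c_k\mu_k(D)$. Stability at $D$ and (5) give $S_o+S_e\le1$.

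The polynomials $f$ at the three duty cycles differ only in their constant terms. By (5) and Step 1, the constant terms $c_0'$ at $1-D$ and $c_0''$ at $1/2$ satisfy

$$c_0'=1+S_o-S_e\ge2S_o,\qquad c_0''\ge1-\frac{S_e}{1+\beta^2}\ge\frac{\beta^2S_e}{2\mu_2}. \tag{28}$$

Two standard properties of a Hurwitz polynomial with positive coefficients are used [10, Ch. XV]. By the Hermite-Biehler theorem, its even part and its odd part divided by $w$ each have the form $\text{const}\cdot\prod(1+b_lw^2)$ with $b_l\ge0$. By the Hurwitz determinant conditions, $c_1c_2\ge c_0c_3$.

**Step 3: Odd terms.** Suppose $P_o>0$, and write the odd part as $c_1w\prod(1+b_lw^2)$. Under the weights $c_{2i+1}/P_o$, the mean of $i$ is

$$\sum_l\frac{b_l}{1+b_l}\le\frac{c_3}{c_1}\le\frac{c_2}{c_0'}\le\frac{S_e}{2\mu_2S_o}.$$

Jensen's inequality and (27) give

$$\beta P_o\le S_o+\frac{\gamma}{2\mu_2}S_e. \tag{29}$$

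**Step 4: Even terms.** Suppose $P_e>0$. Write the even part at the duty cycle $1/2$ as $c_0''\prod(1+b_lw^2)$. Put $Y=P_e/c_0''$ and $\nu=\mu_2P_e/S_e$. By (28), $Y\le2\nu/\beta^2$.

Since $\sum b_l/(1+b_l)\le\ln(1+Y)$, the mean of $i$ under the weights $c_{2i+2}/P_e$ is at most

$$\Big(1+\frac1Y\Big)\ln(1+Y)-1=\frac1Y\int_0^Y\ln(1+t)\,dt\le\ln\Big(1+\frac Y2\Big).$$

Jensen's inequality and (27) give

$$\nu-1-\gamma\ln(1+\nu/\beta^2)\le0. \tag{30}$$

The left side is convex in $\nu$ and negative at $\nu=0$. It is positive at $\nu=D/\beta$, because this is equivalent to $e^r>1+r^2/2+r^3/2$ with $r=1/\beta$.

To verify this inequality from the Taylor series, it suffices to show that

$$\chi(r):=r^{-2}+\frac r{24}+\frac{r^2}{120}+\frac{r^3}{720}>\frac13 .$$

The function $\chi$ is convex, with $\chi(2.6)>0.337$ and $-0.001<\chi'(2.6)<0$. Its tangent at 2.6 proves the claim for $r\le5$. For $r\ge5$, the second and third terms suffice.

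Thus (30) forces $\nu\le D/\beta$, that is,

$$\beta P_e\le\frac{D}{\mu_2}S_e. \tag{31}$$

Inequalities (29) and (31) are trivial when the corresponding sum vanishes.

**Step 5: Frequency response.** Let $\omega\ge2/\beta$, so that $1+2/\omega\le2D$. By Lemma 3, the odd and even terms of $T(j\omega)=\sum c_kT_k(j\omega)$ are in quadrature. From (29), (31) and the triangle inequality,

$$|T(j\omega)|\le\frac2\omega\sqrt{P_o^2+D^2P_e^2}\le\frac{2}{\beta\omega}\left(S_o+\frac{\sqrt{\gamma^2/4+D^4}}{D^2+\gamma^2}\,S_e\right)\le\frac{2}{\beta\omega}. \tag{32}$$

The last step uses $2D^2>1/4$ and $S_o+S_e\le1$. This proves (a).

**Step 6: Slow poles.** If (b) fails, there is a sequence of counterexamples of order $N$ whose poles tend to zero. Then $q\to1$, and $\mu_0,\dots,\mu_N$ tend to the positive numbers in (26). By (5), the $c_k$ are bounded. Along a subsequence, $F$ tends to a polynomial, in the sense that the Taylor coefficients of the difference have absolute sum tending to zero.

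The limits at the three duty cycles differ by constants, satisfy (5), and are limits of Hurwitz polynomials with positive coefficients. The zero locations of the even and odd parts, and the weak inequalities used above, pass to the limit.

It remains to check that $c_1>0$ in Step 3. There $c_0'>0$. If $c_1=0$, the reciprocals of the zeros at the duty cycle $1-D$ would sum to zero. They have nonpositive real parts, so all would be imaginary. The polynomial would then be even, contrary to $P_o>0$.

Hence (32) holds for the limit. By Lemma 3, $\omega T(j\omega)$ converges uniformly on $\omega\ge2$. Thus $\omega_c\le2/\beta+o(1)$ along the subsequence, which is a contradiction. □

## 7 Conclusion and Contributions

The crossover frequency limits in [1] concern particular compensators. Here the zeros and the gain of the loop are arbitrary, and the order is not restricted. After a bilinear transformation, the ripple imposes the single linear constraint (5) on the characteristic polynomial, and the loop gain is recovered by (6). Three results follow for the latched buck converter under the pole assumption (2).

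First, for fixed nonzero poles and a duty cycle $D>1/2$ satisfying (13), the best crossover frequency obtainable by adding integrators is given asymptotically by (14). The nonzero poles enter the leading term only through their sum. The order and the gain tolerance enter only through $N\tanh(\ln(1/\Delta)/N)$. The Chebyshev loops (20) approach the limit, and their gain exceeds one at all lower frequencies.

Second, for loops whose poles are all integrators, stability at $1-D$, $1/2$ and $D$ restores the first-order limit (25) for every order. For each fixed order, the limit holds approximately for sufficiently slow poles.

Third, for poles ringing below $\omega_s/4$, stability at all duty cycles gives the explicit limit (9). For real poles, its dependence on $\sigma$ is sharp within a factor of two.

The loops (20) are shown only to be locally stable, and their regions of attraction are not estimated. Discontinuous conduction and the boost converter are not covered.

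## References

[1] C.-C. Fang, "Boundary conditions of subharmonic oscillations in fixed-switching-frequency DC-DC converters," arXiv:1202.4232, 2012.

[2] A. El Aroudi, "A new formal approach for predicting period doubling bifurcations in switching converters," arXiv:1204.5140, 2012.

[3] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

[4] C.-C. Fang, "Unified subharmonic oscillation conditions for peak or average current mode control," arXiv:1310.7433, 2013.

[5] C.-C. Fang and E. H. Abed, "Sampled-data modeling and analysis of closed-loop PWM DC-DC converters," Technical Report 99-24, Institute for Systems Research, University of Maryland, 1999.

[6] L. Risbo, "Discrete-time modeling of continuous-time pulse width modulator loops," *AES 27th International Conference*, 2005.

[7] A. T. Fam and J. S. Meditch, "A canonical parameter space for linear systems design," *IEEE Transactions on Automatic Control*, vol. 23, 1978.

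[8] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Transactions on Automatic Control*, vol. 57, no. 12, 2012.

[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

[10] F. R. Gantmacher, *The Theory of Matrices*, vol. 2, Chelsea, New York, 1959.
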